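# A Critical Number of Uncertain Parameters for Open-Loop Defense Against Adversarial Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many parameters of an attacking swarm an open-loop defense can leave unknown. The attackers are double integrators in three dimensions, repelled by the defenders through a short-range force with an inverse-square core. The defenders may be arbitrarily fast. If the swarm law and initial state depend analytically on at most two unknown parameters, we show that one defender can hold any finite number of interacting attackers in place, or transport them through configurations where the law is regular, with probability arbitrarily close to one. The number two is sharp. For attackers starting from rest just outside a large perimeter of radius $R$, with bearing, elevation and range unknown, the number of defenders required is of order $R^2$ whatever their speed.

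## I. Introduction

A defender can influence a hostile swarm through the swarm's own collision avoidance. Planning such a defense requires a model of the swarm, and some parameters of that model will be unknown. One must then either estimate them during the engagement or find a single plan that works for nearly all of their values.

Walton, Kaminer, Gong, Clark and Tsatsanifos [1] took the second route for the protection of a High Value Unit (HVU). In their computations, plans optimized for nominal values were fragile, while plans optimized over a prior did well across the parameter range. They suggested that precise parameter knowledge might therefore be unnecessary. Their experiments vary one parameter at a time, and they leave simultaneous uncertainty for future work.

In this paper we determine how far that suggestion extends, for the herding force of their first model and for defenders of unrestricted agility. With one or two unknown parameters, entering analytically, it holds in a strong form. One defender, with no measurements and with arbitrarily weak repulsion, can stop a swarm of any finite size with probability as close to one as desired. In their first model it can also carry the swarm away, so the optimal cost tends to zero.

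With three parameters the statement is false. For an attacker released from rest in a convex potential, we prove a volume estimate that limits what the defenders can do and does not involve their speed. It yields an engagement in which two unknown parameters call for one defender, while three call for as many as a stationary wall, up to a constant factor.

Section II gives the models and reviews earlier herding results. Section III states the optimal control problem. Section IV presents the two main theorems, and Section V applies them to the defense of a perimeter. Section VI discusses limitations. The proofs are in the Appendix.

## II. Modeling the Engagement

### A. Swarm and Herding Forces

There are $N$ attackers $x_j\in\mathbb R^3$ and $K$ defenders $y_k\in\mathbb R^3$, and the HVU is at the origin. Write $x=(x_1,\dots,x_N)$. For a parameter $\theta\in\Theta\subset\mathbb R^{n_\theta}$, the attackers obey

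$$\ddot x_j=f_j(x,\dot x,\theta)+\sum_{k=1}^K F_\theta(x_j-y_k(t)).\tag{1}$$

Their initial state may also depend on $\theta$. The term $f_j$ collects the intra-swarm and target tracking forces. The herding force is the one used in [1, Sec. V-A]:

$$F_\theta(z)=-\nabla V(z)=\alpha\,(h-|z|)_+\frac{z}{|z|^3}.\tag{2}$$

Here $V(z)=\alpha\left(\ln(|z|/h)+h/|z|-1\right)$ for $|z|<h$, and $V=0$ otherwise. The intensity $\alpha>0$ and range $h>0$, called $\alpha_h$ and $h_0$ in [1], may depend on $\theta$.

*Example Model 1: Virtual Body Artificial Potential, [1], [2].* In this model

$$f_j=-\sum_{i\ne j}\nabla V_I(x_j-x_i)-K_1\frac{x_j}{|x_j|}-K_2\dot x_j,\tag{3}$$

with $K_1,K_2>0$. The potential $V_I(z)$ is a multiple of $\ln|z|+d_0/|z|$ for $|z|<d_1$ and is constant beyond $d_1$.

### B. Attrition

The survival probabilities $Q_j$ of the attackers, $P_k$ of the defenders and $P_0$ of the HVU start at one. Following [1], they satisfy

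$$\dot Q_j=-Q_j\sum_{k=1}^KP_k\,d_D(x_j-y_k),\qquad \dot P_k=-P_k\sum_{j=1}^NQ_j\,d_A(x_j-y_k),\qquad \dot P_0=-P_0\sum_{j=1}^NQ_j\,d_H(x_j).\tag{4}$$

The damage rates $d_D,d_A,d_H$ are nonnegative, continuous and integrable, and they tend to zero at infinity.

### C. Earlier Results on Herding

Several controllability results are available when the state of the herd is known. Ko and Zuazua [3] prove controllability for one driver and one evader, and study larger groups numerically. Mertz, Nersesyan and Rissel [4] approximately control finitely many singularly interacting particles through one control particle. Licitra, Bell and Dixon [5] herd several targets with uncertain dynamics by state feedback.

Two lines of open-loop work are closer to this paper. Elamvazhuthi, Wilson and Berman [6] confine planar double integrators with a rapidly oscillating leader, under conditions on the model parameters. Bressan, Mazzola and Nguyen [7] control a continuum of noninteracting first-order agents with one fast herder whose repulsion is sufficiently singular. Obstructions to confinement in first-order models appear in [7], [8]. In such models the divergence of the repulsion governs the change of spatial volume directly. This is no longer so for (1), where trajectories cross and focus. Scaling laws for the number of herders or defenders are studied, mainly by simulation, in [9], [10].

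To our knowledge, a threshold in the number of unknown parameters has not been identified before.

## III. Problem Formulation

Let $\phi$ be a probability density on $\Theta$. Probabilities below refer to this prior.

**Problem SD (Swarm Defense).** Given the defenders' initial states, choose controls $u_k(t)$, independent of $\theta$, to minimize

$$J=\int_\Theta[1-P_0(T,\theta)]\,\phi(\theta)\,d\theta$$

subject to (1), (4), $\ddot y_k=u_k$ and $|u_k|\le\bar u$.

Let $J^*(\bar u)$ be the infimum. The numerical method of [1] replaces the prior by $M$ weighted nodes. For positive weights summing to one, we denote the resulting infimum by $J^*_M(\bar u)$.

We study these values as $\bar u\to\infty$. This removes the limits due to the vehicles and isolates the effect of not knowing $\theta$.

## IV. The Critical Number of Parameters

### A. One or Two Parameters

The first theorem uses Assumption 1 of the Appendix. It requires the data to be real analytic, and the swarm to start in an open set $\mathcal D$ on which its law is analytic. For Model 1, $\mathcal D$ consists of the configurations with no attacker at the HVU and no pair at distance $0$ or $d_1$.

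An *admissible transport* is a smooth family $\Phi_t$, $0\le t\le T$, of diffeomorphisms of $\mathbb R^3$ with $\Phi_0=\mathrm{id}$, such that for almost every $\theta$ the configuration $(\Phi_t(x_j(0,\theta)))_j$ stays in $\mathcal D$. The choice $\Phi_t\equiv\mathrm{id}$, which holds the swarm in place, is always admissible.

**Theorem 1.** *Let Assumption 1 hold, with $n_\theta\le2$, $K=1$ and any $N$. For every admissible transport and every $\varepsilon>0$, there is a smooth defender path with the prescribed initial state such that, with probability at least $1-\varepsilon$,*

$$\max_j\ \max_{0\le t\le T}|x_j(t,\theta)-\Phi_t(x_j(0,\theta))|\le\varepsilon\qquad\text{and}\qquad P_1(T,\theta)\ge1-\varepsilon.$$

No relation between the herding force and the attack forces is required. Nor is identifiability: different parameter values may place attackers at the same point with different velocities. The bound on $P_1$ shows that the plan does not rely on a defender that has probably been destroyed.

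**Corollary 1.** *For Model 1 under Assumption 1, with $n_\theta\le2$ and one defender, $J^*(\bar u)\to0$ as $\bar u\to\infty$.*

The proof treats the fast defender as a distribution of positive charge, as in [7]. A weak random field first arranges that an attacker's position determines its trajectory, in the spirit of probabilistic embedding theorems [11]. The possible positions then lie on a surface. We cut this surface into small cells and focus each cell almost to a point. Each focus is caught in an oscillating quadrupole field, which is Paul's ion trap [12]. The total charge needed for focusing and trapping tends to zero with the cell size.

### B. Three Parameters

A heuristic count suggests where this stops. Focusing a cell of size $r$ in unit time costs a charge of order $r^3$, and a set of dimension $p$ has about $r^{-p}$ cells. The total ceases to be small at $p=3$. The next theorem gives an obstruction that applies to every strategy.

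Let $W$ be smooth and convex with bounded gradient, for example equal to $K_1|x|$ outside the unit ball. Fix $\alpha$ and $h$, and consider one attacker released from rest:

$$\ddot x=-\nabla W(x)-K_2\dot x+\sum_{k=1}^KF(x-y_k(t)),\qquad x(0)=a,\quad\dot x(0)=0.\tag{5}$$

We write $|E|$ for the volume of a set $E$.

**Theorem 2.** *Let $y_1,\dots,y_K$ be any Lipschitz paths. Let $\Gamma\ge|F|$ be integrable on $\mathbb R^3$ and continuous away from $0$. Let $\eta>0$ and let $E\subset\mathbb R^3$ be compact. The release points $a$ for which the solution of (5) exists on $[0,T]$ and satisfies*

$$x(T)\in E,\qquad\int_0^T\sum_k\Gamma(x(t)-y_k(t))\,dt\le\eta\tag{6}$$

*form a set of volume at least*

$$|E|-K\left(4\pi e\,\alpha h\,T^2+\frac{T\|\Gamma\|_{L^1}}{\eta}\right).\tag{7}$$

An attacker satisfying (6) receives a total impulse of at most $\eta$ from the defenders. The Lipschitz constants of the paths do not appear in (7).

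The proof selects trajectories that minimize a modified action. The modification spreads the defenders' charge over a small set by partial balayage [13]. Volumes are then compared by the contact-set argument underlying the Alexandrov–Bakelman–Pucci estimate (see [14]).

## V. Perimeter Example

Fix $N$, the coefficients of Model 1 and of (2), the rates $d_D$ and $d_A$, and a number $\lambda_A>0$. Suppose the HVU is vulnerable within distance $R$:

$$d_H(x)\ge\lambda_A\ \text{ for }|x|\le R,\qquad d_H(x)=0\ \text{ for }|x|\ge R+1.$$

The attackers start from rest on a ring. Specifically, $x_j(0)=O_j\theta$, where $O_j$ is the rotation by $2\pi j/N$ about the vertical axis. With $R_1=R+1+h$, the parameter is uniform on

$$\Theta_R=\{\theta\in\mathbb R^3:\ R_1<|\theta|<R_1+1,\ |\theta_3|<|\theta|/2\}.$$

The three unknowns are the bearing, elevation and range of one attacker.

**Theorem 3.** *Let $0<\varepsilon<1$ and fix a sufficiently large horizon $T$, independent of $R$. There are $c_0,C_0,R_0>0$ such that the following hold for $R\ge R_0$.*

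1. *If $K\le c_0R^2$, then $J\ge1-\varepsilon$ for all Lipschitz defender paths.*
2. *At most $C_0R^2$ suitably placed stationary defenders achieve $J=0$.*
3. *If the range $|\theta|$ is known, one defender starting at the HVU achieves $J^*(\bar u)\to0$ as $\bar u\to\infty$. The same defender achieves $J_M^*(\bar u)\to0$ for every finite set of nodes in $\Theta_R$.*

Thus an uncertainty of one length unit in the range raises the required force from one defender to order $R^2$.

**Remark 1.** For one defender and large $R$, every discretized problem has value tending to zero as $\bar u\to\infty$, while the true value stays at least $1-\varepsilon$. Hence no choice of $M$ is adequate uniformly in the control bound.

## VI. Conclusions

For the herding force (2) and analytic data, a sufficiently agile defender can dispense with knowledge of any two parameters. It cannot in general dispense with three. Robustness tests that vary parameters singly, or in pairs, can therefore miss an obstruction that no increase in speed removes.

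The results have limits. Theorem 1 uses the inverse-square core at very small distances and assumes that the rest of the model is exact. It gives no practical bound on $\bar u$. Theorem 3 proves sharpness by an example in which the attackers remain outside each other's interaction range, and it does not say that every three-parameter family is hard. Two natural next problems are the rate at which $J^*(\bar u)$ decays when $n_\theta\le2$, and a version of Theorem 2 for tightly coupled formations.

## Appendix: Proofs of the Theorems

### A. Assumptions and Definitions

**Assumption 1.** The set $\Theta$ is open. The functions $\alpha$, $h$, $x(0,\cdot)$ and $\dot x(0,\cdot)$ are real analytic on $\Theta$. There is an open set $\mathcal D\subset\mathbb R^{3N}\times\Theta$, on which the attackers' positions are distinct, such that $f$ is real analytic for $(x,\theta)\in\mathcal D$ and all velocities. For almost every $\theta$, the swarm starts in $\mathcal D$ and no attacker starts at a defender's position.

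The law may be discontinuous outside $\mathcal D$. The convention used for solutions there is immaterial, since our bounds on $J$ use only trajectories that stay in $\mathcal D$.

We split (2) into a Coulomb part and a remainder:

$$F_\theta=cF_0+\tilde F_\theta,\qquad c=\alpha h,\qquad F_0(z)=\frac z{|z|^3},\qquad\tilde F_\theta(z)=-\alpha\min(|z|,h)\frac z{|z|^3}.$$

For smooth compactly supported $U$,

$$F_0*\Delta U=4\pi\nabla U.\tag{8}$$

On compact parameter sets,

$$|\nabla F_\theta|\le C|z|^{-3},\qquad|\nabla\tilde F_\theta|\le C|z|^{-2},\qquad|\tilde F_\theta|+|\partial_{(\alpha,h)}\tilde F_\theta|\le C|z|^{-1}.\tag{9}$$

We use three classical facts.

**(F1)** *Mathieu stability* [12], [15]. There is $k_0>0$ such that, for $0<k<k_0$, the monodromy matrix of $\xi''=k\cos(\tau)\,\xi$ over one period has trace in $(-2,2)$.

**(F2)** *Partial balayage* [13], [16]. Let $B\subset\mathbb R^3$ be compact, let $\lambda>0$, and let $\sigma$ be a finite sum of positive point masses. There are a compact set $B'\supset B\cup\operatorname{supp}\sigma$ and a function $w$, vanishing off $B'$ and continuous off $\operatorname{supp}\sigma$, such that

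$$\Delta w=\lambda\mathbf 1_{B'\setminus B}-\sigma,\qquad|B'|=|B|+\sigma(\mathbb R^3)/\lambda.$$

Here $w$ is the least nonnegative function with $\lambda\mathbf 1_B+\sigma+\Delta w\le\lambda$, and $B'=B\cup\overline{\{w>0\}}$. Taking the closure adds no volume outside $B$, because the free boundary of the classical obstacle problem has measure zero.

**(F3)** *Convex functions* [17]. A finite convex function $g$ on $\mathbb R^3$ has a second-order Taylor expansion almost everywhere. For each Borel set $X$ of such points, $|\nabla g(X)|\ge\int_X\det\nabla^2g$.

### B. Proof of Theorem 1

For a density $\mu(t,y)\ge0$, the *relaxed system* is

$$\ddot x_j=f_j(x,\dot x,\theta)+(F_\theta*\mu(t,\cdot))(x_j).\tag{10}$$

**Lemma 1 (Realization).** *Let $\mu$ be bounded, measurable, and Lipschitz in $y$ uniformly in $t$, with $\int\mu(t,y)\,dy\le m_0\le1$. Suppose that for $\theta$ in a compact set $\Theta'$ the solution of (10) exists in $\mathcal D$ on $[0,T]$. For each $\varepsilon>0$ there is a smooth defender path with the prescribed initial state that spends time at most $m_0T+\varepsilon$ in $\{|y|\le1/\varepsilon\}$ and has the following property. Outside a subset of $\Theta'$ of probability at most $\varepsilon$, the solution of (1) stays in $\mathcal D$ and within $\varepsilon$ of the solution of (10).*

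*Proof.* Bring the mass of $\mu$ to one by adding a smooth bump outside the stated ball and out of range of all the relaxed trajectories. Divide $[0,T]$ into intervals $I_m$ of length $\delta$, starting at times $t_m$. Let $\mu_m$ be the average of $\mu$ over $I_m$. Draw independent points $Y_m$ with densities $\mu_m$, and place the defender at $Y_m$ during $I_m$.

Fix $\theta$. Stop the motion when $(x,\dot x)$ leaves a small tube around the relaxed solution, or at the first $t_m$ at which $|x_j(t_m)-Y_m|<\delta^{2/5}$ for some $j$. Since $Y_m$ is independent of $x(t_m)$, the second event has probability $O(\delta^{1/5})$.

Before stopping, speeds are bounded. With $z_m=x_j(t_m)-Y_m$, (9) shows that the impulse on attacker $j$ during $I_m$ is

$$\delta F_\theta(z_m)+O(\delta^{8/5}|z_m|^{-2}).$$

The error terms have total expectation $O(\delta^{3/5})$. An incomplete interval contributes $O(\delta^{1/5})$. Given the past, $F_\theta(z_m)\mathbf 1_{\{|z_m|\ge\delta^{2/5}\}}$ has mean $(F_\theta*\mu_m)(x_j(t_m))+O(\delta^{2/5})$ and second moment $O(\delta^{-2/5})$. Also $F_\theta*\mu$ is Lipschitz in space. Doob's inequality therefore gives, up to the stopping time,

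$$\sup_t\left|\int_0^t\big[F_\theta(x_j-y)-(F_\theta*\mu)(x_j)\big]\,dt'\right|\to0$$

in probability as $\delta\to0$. By Gronwall's inequality, the probability of stopping tends to zero and the solution converges in probability to the relaxed one. The law of large numbers bounds the time spent in the ball. By Fubini's theorem, one realization $(Y_m)$ works for all $\theta$ outside a set of small probability.

Given the past, $Y_m$ has a density. Hence the segment from $Y_{m-1}$ to $Y_m$ almost surely contains no point $x_j(t_m)$, where the first segment starts at $y(0)$. We may choose the realization so that this holds for almost every retained $\theta$. Replace the jumps by smooth passages along these segments, and correct the initial velocity on a short interval. For each such $\theta$ the force stays bounded during the passages. The solution therefore converges to the one with jumps as their duration tends to zero. ∎

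It remains to construct a density of small mass. We first make some preliminary choices.

Choose an open set $\Theta_1$ of probability at least $1-\varepsilon$, with compact closure in $\Theta$, on whose closure the target configurations stay in $\mathcal D$. Choose $\varepsilon_0\le\varepsilon$ so that moving each attacker at most $\varepsilon_0$ from its target keeps the configuration in a compact subset of $\mathcal D$. After a change of time that moves the targets by at most $\varepsilon_0/3$, we may assume $\Phi_t=\mathrm{id}$ on some interval $[0,t_0]$. Choose $\varepsilon_1\le\varepsilon_0$ so that, for $\theta\in\Theta_1$,

$$|a-x_j(0,\theta)|\le3\varepsilon_1\quad\Longrightarrow\quad|\Phi_t(a)-\Phi_t(x_j(0,\theta))|\le\varepsilon_0/3.\tag{11}$$

Let $e_1,e_2,\dots$ enumerate the functions $\cos(k\cdot(t,y))$ and $\sin(k\cdot(t,y))$ with $k\in\mathbb Q^4$, $|k|\le1$. For $s\in[-1,1]^{\mathbb N}$ put

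$$\mu_s(t,y)=\frac{\varepsilon}{2\pi^{3/2}}\,e^{-|y|^2}\Big(1+\sum_{l\ge1}2^{-l}s_le_l(t,y)\Big).$$

This density has mass at most $\varepsilon$. The substitution $z=hz'$ shows that $F_\theta*\mu_s$ is analytic in $(t,x,\theta)$. Fix $t_1<t_0/2$ so small that, for all $s$ and all $\theta\in\Theta_1$, the relaxed solution exists on $[0,2t_1]$ and no attacker moves more than $\varepsilon_1$. These solutions are analytic in $(t,\theta)$.

**Lemma 2 (Separation).** *There are a sequence $s$, a compact set $\Theta_2\subset\Theta_1$ of probability at least $1-2\varepsilon$, and a compact set $S\subset\mathbb R^3$ with the following properties.*

1. *Near $S$ there is a smooth function $n$ with $n=0$ on $S$ and $\nabla n\ne0$.*
2. *There are smooth functions $\hat\alpha(a)$, $\hat h(a)$ and $g(t,a)$, with $g$ compactly supported in $a$ and $g(0,\cdot)=0$, such that under $\mu_s$, for all $\theta\in\Theta_2$ and all $j$, the point $a=x_j(t_1,\theta)$ lies in $S$ and*

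$$x_j(t_1+t,\theta)=a+g(t,a)\quad(0\le t\le t_1),\qquad\alpha(\theta)=\hat\alpha(a),\qquad h(\theta)=\hat h(a).$$

*Proof.* Call $\gamma=(j,\theta)$ a *label*, and write $X_s(\gamma)=x_j(t_1,\theta)$. Two labels are *twins* if they have the same trajectory on $[0,2t_1]$ and the same $\alpha$ and $h$.

Suppose $X_s(\gamma)=X_s(\gamma')$ and the labels are not twins. We claim that the derivatives of $X_s(\gamma)-X_s(\gamma')$ with respect to the $s_l$ span $\mathbb R^3$.

If not, some $\xi\ne0$ is orthogonal to all of them. By the variational equation,

$$\int_0^{t_1}\!\!\int\Psi(t,y)\,e^{-|y|^2}e_l(t,y)\,dy\,dt=0\quad\text{for all }l,$$

where

$$\Psi(t,y)=\sum_ip_i(t)\cdot F_\theta(x_i(t)-y)-\sum_ip_i'(t)\cdot F_{\theta'}(x_i'(t)-y).$$

Primes refer to $\gamma'=(j',\theta')$. The $p_i$ are the velocity costates for the terminal cost $\xi\cdot x_j(t_1)$, so $p_j(t)=(t_1-t)\xi+o(t_1-t)$. The same expansion holds for $p'_{j'}$.

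The function $\Psi e^{-|y|^2}\mathbf 1_{[0,t_1]}(t)$ is integrable with compact support, and its Fourier transform vanishes on a ball. Hence $\Psi=0$ away from the trajectories. For $t$ slightly below $t_1$ and $y$ near $X_s(\gamma)$, only the terms $j$ and $j'$ can be singular. Their singularities must cancel, which forces $x_j(t)=x'_{j'}(t)$. Comparing the terms of order $|z|^{-2}$ and $|z|^{-1}$ in (2) gives

$$\alpha h\,p_j=\alpha'h'\,p'_{j'},\qquad\alpha\,p_j=\alpha'\,p'_{j'}.$$

Dividing by $t_1-t$ and letting $t\to t_1$ yields $\alpha=\alpha'$ and $h=h'$. By analyticity in time the labels are twins. This proves the claim.

Now fix $\gamma$ and a triple $I$ of indices, and fix the coordinates of $s$ outside $I$. Consider the solutions $(s_I,\gamma')$ of $X_s(\gamma)=X_s(\gamma')$ at which the derivative of the difference in $s_I$ is invertible. Near each of them, $s_I$ is a $C^1$ function of $\theta'$. Since $n_\theta\le2$, these values of $s_I$ form a null set in $\mathbb R^3$. The corresponding sets of pairs $(s,\gamma)$ are $\sigma$-compact, and there are countably many triples. By Fubini's theorem for the uniform product measure, we can fix $s$ so that almost every label is *good*: every label with the same position at time $t_1$ is its twin.

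The analytic map $X_s$ has constant rank near almost every label. By the rank theorem, there are local coordinates $(\vartheta,\vartheta')$ in which $X_s$ depends only on $\vartheta$ and is an embedding in that variable. Almost every $(\vartheta,\vartheta')$ is a twin of $(\vartheta,0)$, so by continuity all are. Thus the trajectory, $\alpha$ and $h$ are smooth functions on the local image. This image is a submanifold of dimension at most two. Locally it lies in a regular level surface, and the functions extend smoothly to a ball.

Finitely many compact neighborhoods of this kind cover all labels except a set of arbitrarily small probability. Let $S_1,\dots,S_m$ be their images. By inner regularity of the distribution of positions, choose compact sets $S_l'\subset S_l\setminus\bigcup_{i<l}S_i$ that lose arbitrarily little further probability. These sets are disjoint, so the local functions can be patched on disjoint neighborhoods of them. A good label with position in $S_l'$ is a twin of a label in the $l$-th neighborhood, and so obeys the $l$-th functions. Take $S=\bigcup_lS_l'$. For $\Theta_2$ take a sufficiently large compact set of parameters whose $N$ labels are all good and have positions in $S$. ∎

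From now on $\mu_s$ remains in force on $[0,T]$, and we absorb its smooth field into $f$.

Put $\eta=\varepsilon/(6N)$. Take a grid of cubes of small side $r$. The *core* of a cube is the set of its points at distance at least $\eta r$ from its faces. Averaging over translations gives a grid for which all $x_j(t_1,\theta)$ lie in cores, for $\theta$ in a compact set $\Theta_3\subset\Theta_2$ of probability at least $1-3\varepsilon$. Let $\mathcal C_i$ be the cores containing such a position, and choose one such position $a_i$ in each. Constants below may depend on all earlier choices, but not on $r$.

The $a_i$ are $2\eta r$-separated and lie in a compact part of a surface. So there are $O(r^{-2})$ of them, and $O(b^2/r^2)$ in any ball of radius $b\ge r$. Consequently

$$\sum_{k\ne i}|a_i-a_k|^{-2}\le Cr^{-2}\ln(1/r),\qquad\sum_{k\ne i}|a_i-a_k|^{-3}\le Cr^{-3}.\tag{12}$$

Set $t_L=r^{1/2}$, $t_F=r^{1/4}$, $t_2=t_1+t_F$ and $v_i=\partial_tg(t_F,a_i)$.

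**Lemma 3 (Focusing).** *For small $r$ there are a smooth density $\mu_L$ of mass $O(r^{1/4})$, acting during $[t_1,t_1+t_L]$, and points $b_i$ such that, for $\theta\in\Theta_3$ and $x_j(t_1,\theta)\in\mathcal C_i$,*

$$x_j(t_2)=b_i+O(r^{5/4}),\qquad\dot x_j(t_2)=v_i+O(r^{3/4}).\tag{13}$$

*Moreover, $b_i=a_i+o(1)$ and $b_i-b_k=a_i-a_k+o(|a_i-a_k|)$, uniformly as $r\to0$.*

*Proof.* Measure time from $t_1$. Let $G_t=\mathrm{id}+g(t,\cdot)$, which is a diffeomorphism for small $t$. Put $n_t=n\circ G_t^{-1}$ and $c_i=\hat\alpha(a_i)\hat h(a_i)$.

Let $\chi_i$ equal one within $\eta r/3$ of $\mathcal C_i$ and vanish beyond $2\eta r/3$, with derivatives of order $m$ bounded by $Cr^{-m}$ for $m\le2$. Let $\zeta\ge0$ be a fixed cutoff equal to one near $S$ and supported in the domain of $n$. For $0\le t\le t_L$ define

$$U(t,x)=-\sum_i\chi_i(x-g(t,a_i))\frac{|x-G_t(a_i)|^2}{2c_i}+C_1r\,\zeta(x)\sqrt{r^2+n_t(x)^2}.$$

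Since $|g(t,a_i)-g(t,a_k)|\le Ct|a_i-a_k|$, the terms of the sum have disjoint supports. Their Laplacians are $O(1)$, and $|n_t|\le Cr$ on their supports. The Laplacian of the last term is

$$C_1\zeta\,(1+n_t^2/r^2)^{-3/2}|\nabla n_t|^2+O(C_1r).$$

For a large fixed $C_1$ we therefore have $\Delta U\ge-C_2r$. Let $\zeta_1\ge0$ be a fixed cutoff equal to one on the support of $\zeta$. Then

$$\mu_L=\frac\Lambda{4\pi}(\Delta U+C_2r\zeta_1),\qquad\Lambda=\frac1{t_Lt_F}=r^{-3/4},$$

is nonnegative. Integrating across the level sets of $n_t$ shows that any ball of radius $b$ has $\mu_L$-mass at most $C\Lambda rb^2$. The total mass is $O(\Lambda r)=O(r^{1/4})$.

By (8), $F_\theta*\mu_L=c\Lambda\nabla U+\mathcal R$, where $\mathcal R$ is the Coulomb field of the $\zeta_1$ term plus $\tilde F_\theta*\mu_L$. From (9),

$$|\tilde F_\theta(z)-\tilde F_\theta(z')|\le C|z-z'|^{1/2}\big(|z|^{-3/2}+|z'|^{-3/2}\big).$$

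Together with the bound on balls, this gives

$$|\mathcal R|\le C\Lambda r,\qquad|\mathcal R(t,x;\alpha,h)-\mathcal R(t,x';\alpha',h')|\le C\Lambda r\big(|x-x'|^{1/2}+|\alpha-\alpha'|+|h-h'|\big).\tag{14}$$

Also $|\nabla U|\le Cr$, so the added acceleration is $O(r^{1/4})$ everywhere.

Compare the motion with the one in Lemma 2. By Gronwall's inequality, all velocities change by $O(r^{3/4})$ on $[0,t_F]$. Positions change by $O(r^{5/4})$ on $[0,t_L]$ and by $O(r)$ on $[0,t_F]$. The velocity estimate in (13) follows. The value of $f_j$ changes by $O(r^{3/4})$, which affects the position at time $t_F$ by $O(r^{5/4})$.

Consider an attacker starting at $a\in\mathcal C_i$. During $[0,t_L]$ it stays where the $i$-th cutoff equals one, and

$$x-G_t(a_i)=a-a_i+O(r^{5/4}),\qquad n_t(x)=O(r^{5/4}),\qquad c/c_i=1+O(r).$$

There the gradient of the last term of $U$ is $O(|n_t|)$. Put $\mathcal R_i(t)=\mathcal R(t,G_t(a_i);\hat\alpha(a_i),\hat h(a_i))$. By (14), the added acceleration equals

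$$-\Lambda(a-a_i)+\mathcal R_i(t)+O(\Lambda r^{5/4}).$$

Integrate it against $t_F-t$ over $[0,t_L]$. Replacing $t_F-t$ by $t_F$ costs $O(t_L^2r^{1/4})=O(r^{5/4})$. Since $\Lambda t_Lt_F=1$,

$$x(t_F)=a_i+g(t_F,a)+t_F\int_0^{t_L}\mathcal R_i\,dt+O(r^{5/4}).$$

Finally, $g(t_F,a)=g(t_F,a_i)+O(r^{5/4})$. So (13) holds with $b_i=G_{t_F}(a_i)+t_F\int_0^{t_L}\mathcal R_i\,dt$. By (14), $b_i=a_i+O(t_F)$ and

$$|(b_i-b_k)-(a_i-a_k)|\le Ct_F|a_i-a_k|+Cr|a_i-a_k|^{1/2}=o(|a_i-a_k|).\qquad∎$$

Fix a smooth function $\beta$ with $\beta(0)=0$, $\beta'(0)=1$ and small supremum. For $t_2\le t\le T$ define the trap centers

$$z_i(t)=\Phi_t\big(b_i+\beta(t-t_2)v_i\big).$$

Then $z_i(t_2)=b_i$ and $\dot z_i(t_2)=v_i$, and the $z_i$ are bounded in $C^3$ independently of $r$. The $v_i$ are bounded and satisfy $|v_i-v_k|\le C|a_i-a_k|$. If $\sup|\beta|$ and $r$ are small enough, it follows that

$$|z_i-z_k|\ge C^{-1}|a_i-a_k|,\qquad|\dot z_i-\dot z_k|\le C|a_i-a_k|.\tag{15}$$

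By (11), $z_i$ is then also within $\varepsilon_0/3$ of the target of every attacker from $\mathcal C_i$.

**Lemma 4 (Trapping).** *Let $\rho=r^{11/9}$. For small $r$ there is a smooth density on $[t_2,T]$, of mass $O(r^{4/9})$, under which $|x_j(t)-z_i(t)|\le\rho$ for all $\theta\in\Theta_3$ and every attacker from $\mathcal C_i$.*

*Proof.* The matrix

$$H(\tau)=\operatorname{diag}\big(\cos\tau,\ \cos(\tau+2\pi/3),\ \cos(\tau+4\pi/3)\big)$$

has trace zero. Fix $\kappa>0$ so that $k=\kappa c(\theta)$ lies in a compact subset of $(0,k_0)$ for $\theta\in\Theta_2$. By (F1), the propagator of $\xi''=kH(\tau)\xi$ is bounded uniformly in $k$ and in both times, and $1$ is not a Floquet multiplier. Hence $Z''=kHZ+I$ has a $2\pi$-periodic matrix solution, with $Z$ and $Z'$ uniformly bounded.

Let $\chi$ be a cutoff equal to one on $\{|y|\le2\}$. Put

$$\nu(\tau,y)=\frac\kappa{4\pi}\Big[\Delta\big(\tfrac12\chi(y)\,y^{\mathsf T}H(\tau)y\big)+\tilde\chi(y)\Big].$$

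The first term vanishes on $\{|y|\le2\}$. Choose $\tilde\chi\ge0$ smooth, radial, compactly supported, zero on the unit ball, and large enough that $\nu\ge0$. By (8) and Newton's shell theorem, $F_0*\nu=\kappa H(\tau)y$ in the unit ball.

Let $\omega=A\rho^{-1/2}$, with $A\ge1$ to be fixed, and use the density

$$\mu_C(t,y)=\sum_i\omega^2\,\nu\big(\omega t,(y-z_i(t))/\rho\big).$$

Each term has the same constant mass $q=O(A^2\rho^2)$. The total is $O(A^2\rho^2r^{-2})=O(A^2r^{4/9})$.

For attacker $j$ from $\mathcal C_i$, put $\xi_j=x_j-z_i$, and let $\mathcal E=\max_j(\omega|\xi_j|+|\dot\xi_j|)$. As long as all $|\xi_j|\le\rho$ and $|\dot\xi_j|\le1$,

$$\ddot\xi_j=k\omega^2H(\omega t)\xi_j+\bar f_j(t)+\epsilon_j(t).$$

Here $\bar f_j$ is $f_j$ evaluated on the centers and their velocities, minus $\ddot z_i$, plus $q\sum_{l\ne i}F_\theta(z_i-z_l)$. By (9), (12) and (15), this last term and its Lipschitz constant in time are $O(qr^{-2}\ln(1/r))=o(1)$. So, once $r$ is small, $\bar f_j$ is bounded and Lipschitz with constants independent of $A$.

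The error $\epsilon_j$ has three sources:

- Evaluating $f_j$ on the centers contributes $O(\mathcal E)$.
- The part $\tilde F_\theta$ of the field of the attacker's own trap contributes $O(A^2\rho)$.
- Replacing the other traps by point masses, and $x_j$ by $z_i$ in their fields, contributes $O(q\rho r^{-3})$, by (9) and (12).

Since $\rho^3r^{-3}=r^{12/18}$ and $\rho^{1/2}=r^{11/18}$, for fixed $A$ we have

$$|\epsilon_j|\le C\mathcal E+o(\rho^{1/2}).$$

By (13), $\mathcal E(t_2)=o(\rho^{1/2})$ as well.

Drop the index $j$, and set $\xi_1=\xi-\omega^{-2}Z(\omega t)\bar f$ and $\xi_2=\dot\xi-\omega^{-1}Z'(\omega t)\bar f$. Then

$$\dot\xi_1=\xi_2-\omega^{-2}Z\dot{\bar f},\qquad\dot\xi_2=k\omega^2H\xi_1+\epsilon-\omega^{-1}Z'\dot{\bar f}.$$

The homogeneous propagator is uniformly bounded in the norm $\omega|\xi_1|+|\xi_2|$. Variation of constants gives

$$\mathcal E(t)\le\frac C\omega+o(\rho^{1/2})+C\int_{t_2}^t\mathcal E,$$

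with $C$ independent of $A$. By Gronwall's inequality, $\mathcal E\le C'/\omega+o(\rho^{1/2})$. Thus $|\xi_j|\le C'\rho/A^2+o(\rho)$ and $|\dot\xi_j|=o(1)$. Fix $A^2>2C'$ and then take $r$ small. Both provisional bounds hold strictly, so they persist to time $T$. ∎

We now finish the proof of Theorem 1. We may assume $\varepsilon<1/4$. For small $r$, the density $\mu_s+\mu_L+\mu_C$ has mass at most $2\varepsilon$. For $\theta\in\Theta_3$, it keeps every attacker within $\varepsilon_0$ of its original target on all of $[0,T]$.

Apply Lemma 1 with a sufficiently small tolerance. The tracking error is then at most $2\varepsilon$ with probability at least $1-4\varepsilon$. Except for a time of at most $(2T+1)\varepsilon$, the defender is so far from the attackers that $d_A\le\varepsilon$. By (4), $1-P_1(T)\le C\varepsilon$, where $C$ depends only on $N$, $T$ and $\sup d_A$. Rescaling $\varepsilon$ completes the proof. ∎

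*Proof of Corollary 1.* Take $\Phi_t(x)=x+tv$, which preserves mutual distances. For almost every direction of $v$, the rays $x_j(0,\theta)+tv$ miss the origin for almost every $\theta$. The transport is then admissible. As $|v|\to\infty$, dominated convergence shows that the expectation of

$$\sum_j\int_0^T\sup_{|z|\le1}d_H(x_j(0,\theta)+tv+z)\,dt$$

tends to zero. Theorem 1 and (4) thus give smooth paths with arbitrarily small cost. Each of them is feasible for all large $\bar u$. ∎

### C. Proof of Theorem 2

Put $\kappa=4\pi\alpha h$ and $\lambda=1/T$. The potential $V$ is $C^1$ away from the origin, and

$$-\Delta V=\kappa\delta_0-\alpha|z|^{-2}\mathbf 1_{\{|z|<h\}}\le\kappa\delta_0.\tag{16}$$

Let $\tau=T/L$, with the integer $L$ so large that $\tau K_2<1$. Write $y_k^m=y_k(m\tau)$ and $W_m=W+\sum_kV(\cdot-y_k^m)$. We first prove the estimate for the scheme

$$v^{m+1}=(1-\tau K_2)v^m-\tau\nabla W_m(x^m),\qquad x^{m+1}=x^m+\tau v^{m+1},\qquad v^0=0.\tag{17}$$

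*Step 1: A modified action.* We construct semiconcave functions $\varphi_m$ of at most linear growth, and compact sets $B_m$, with

$$\Delta\varphi_m\le\lambda\mathbf 1_{B_m}\tag{18}$$

in the sense of distributions. Start with $\varphi_0=0$ and $B_0=\emptyset$.

Given $\varphi_m$ and $B_m$, apply (F2) with $\sigma=\tau\kappa\sum_k\delta_{y_k^m}$ to obtain $w_m$ and $B_m'$. Set

$$\psi_m=(1-\tau K_2)\varphi_m-\tau W_m+w_m.$$

By (16), (18) and the convexity of $W$, we have $\Delta\psi_m\le\lambda\mathbf 1_{B_m'}$. The Coulomb singularities of $w_m$ and $\tau W_m$ cancel. The remaining logarithm makes $\psi_m$ tend to $+\infty$ at each $y_k^m$, and $\psi_m$ is continuous elsewhere. Define

$$\varphi_{m+1}(x)=\min_a\Big[\psi_m(a)+\frac{|x-a|^2}{2\tau}\Big].\tag{19}$$

The minimum is attained, and $\varphi_{m+1}$ is semiconcave with at most linear growth. Let $B_{m+1}$ be the set of $x$ having a minimizer in $B_m'$. It is closed. It is also bounded, since minimizers satisfy $|x-a|^2\le C(1+|x|+|a|)$.

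If $a$ is a minimizer for $x$, then

$$\varphi_{m+1}(x+z)-\varphi_{m+1}(x)\le\psi_m(a+z)-\psi_m(a).$$

Averaging over small spheres shows that $\varphi_{m+1}-\lambda|x|^2/6$ is superharmonic everywhere, and that $\varphi_{m+1}$ is superharmonic off $B_{m+1}$. This proves (18) for $m+1$.

*Step 2: Volumes.* Put $p(a)=|a|^2/2+\tau\psi_m(a)$. Its Legendre transform is the convex function $g(x)=|x|^2/2-\tau\varphi_{m+1}(x)$. Where $g$ is differentiable, the unique minimizer in (19) is $a=\nabla g(x)$.

Suppose $g$ has a second-order expansion at $x$, with Hessian $D\ge0$. For any symmetric matrix $Y$,

$$p(a+z)\ge(x+Yz)\cdot(a+z)-g(x+Yz)=p(a)+x\cdot z+\tfrac12z^{\mathsf T}(2Y-YDY)z+o(|z|^2).$$

Averaging over spheres gives $\operatorname{tr}(2Y-YDY)\le3+\tau\lambda$. If $a\notin B_m'$, the bound is $3$. Take $Y=(D+\delta I)^{-1}$, so that $2Y-YDY\ge Y$, and let $\delta\downarrow0$. The arithmetic–geometric mean inequality yields

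$$\det D\ge e^{-\tau\lambda},\qquad\text{and}\qquad\det D\ge1\ \text{ if }x\notin B_{m+1}.\tag{20}$$

By (F3) and (F2),

$$|B_{m+1}|\le e^{\tau\lambda}|B_m'|=e^{\tau\lambda}\big(|B_m|+\tau\kappa K/\lambda\big).$$

Iterating gives

$$|B_L|\le e\kappa KT^2.\tag{21}$$

*Step 3: Trajectories.* Let $X_m$ be the set of differentiability points of $\varphi_m$ outside $B_m$. Take $x^{m+1}\in X_{m+1}$, and let $x^m$ be its minimizer. Then $x^m\notin B_m'$, so near $x^m$ the function $w_m$ vanishes and $W_m$ is $C^1$. By minimality, a $C^1$ function touches $\varphi_m$ from below at $x^m$. Since $\varphi_m$ is semiconcave, it is differentiable there. Hence $x^m\in X_m$, and

$$\nabla\varphi_{m+1}(x^{m+1})=\frac{x^{m+1}-x^m}\tau=(1-\tau K_2)\nabla\varphi_m(x^m)-\tau\nabla W_m(x^m).$$

Every $x\in X_L$ is therefore the endpoint of a solution $x^m=\pi_m(x)$ of the unmodified scheme (17), with $v^m=\nabla\varphi_m(x^m)$.

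By (F3) and the second bound in (20), $|\pi_m^{-1}(A)|\le|A|$ for every Borel set $A$. Consequently

$$\int_{X_L}\tau\sum_{m<L}\sum_k\Gamma(\pi_m(x)-y_k^m)\,dx\le KT\|\Gamma\|_{L^1}.$$

By Markov's inequality and (21), the points of $E\cap X_L$ at which the integrand is at most $\eta$ have volume at least (7). So does their image $A_L$ under $\pi_0$.

*Step 4: The limit.* Since $\Gamma\ge|F|$, the discrete trajectories from $A_L$ have speed at most $T\sup|\nabla W|+\eta$. They end in $E$, so the sets $A_L$ lie in a fixed ball. Hence the set of points belonging to infinitely many $A_L$ has volume at least (7).

Let $a$ be such a point. The scheme (17) converges to the solution of (5) on every compact time interval before a collision with a defender, because the force is locally Lipschitz there. The integral in (6) is thus at most $\eta$ on each such interval, and the speed is bounded. A collision at time $t^*$ would give $|x-y_k|\le C(t^*-t)$, making the integral of $|F|$ diverge. So the solution exists on $[0,T]$, and both conditions in (6) pass to the limit. ∎

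### D. Proof of Theorem 3

*Part 1.* Let $\ell$ solve $\ddot\ell=K_1-K_2\dot\ell$ with $\ell(0)=\dot\ell(0)=0$. It increases to infinity. Define $T_0$ by $\ell(T_0)=h+3$, and take $T$ so large that $\exp(-\lambda_A(T-T_0)/e)\le\varepsilon/2$. Fix $\eta\le1$ with $\eta T\le\varepsilon/(32N)$.

Apply Theorem 2 with $W=K_1|x|$ outside the unit ball, $\Gamma=|F|+d_D$, and

$$E=\{x:\ R_1+2\eta T\le|x|+\ell(T)\le R_1+1-2\eta T\}.$$

A trajectory satisfying (6) travels a distance bounded independently of $R$. Along it, $x/|x|=a/|a|+O(1/R)$. For large $R$ it follows that

$$\left|x(t)-a+\ell(t)\frac a{|a|}\right|\le\eta T+O(1/R)\le2\eta T.$$

Its release point therefore lies in the shell $R_1\le|a|\le R_1+1$, and $|x(t)|\le R$ for $T_0\le t\le T$.

By (7), the fraction of this shell on which (6) fails is at most

$$4\eta T+O(1/R)+CK/R^2.$$

The set $\Theta_R$ is half of the shell and is invariant under the $O_j$. If $c_0$ is small and $R$ is large, all $N$ points $O_j\theta$ thus satisfy (6) with probability at least $1-\varepsilon/2$.

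On this event the $N$ trajectories remain a distance of order $R$ apart, so together they solve the full swarm equations. By (4) and (6), $Q_j\ge e^{-\eta}\ge1/e$. Hence $P_0(T)\le\varepsilon/2$, and $J\ge(1-\varepsilon/2)^2\ge1-\varepsilon$.

*Part 2.* Let $V_*>0$ be the value of $V$ at distance $h/2$, and choose an integer $m$ with $mV_*>K_1(h+1)$. Place $O(R^2)$ defenders on the sphere of radius $R+1$, so that every point of it is within $h/2$ of at least $m$ of them. While the attackers do not interact, the energy

$$\tfrac12|\dot x_j|^2+K_1|x_j|+\sum_kV(x_j-y_k)$$

is nonincreasing. It starts at no more than $K_1(R_1+1)$, and on the sphere it would exceed this value. So no attacker reaches the sphere. The same bound limits speeds to $\sqrt{2K_1(h+1)}$, so for large $R$ the attackers do not interact before time $T$. Hence $J=0$.

*Part 3.* With the range known, bearing and elevation are two analytic parameters, and Corollary 1 applies. For $M$ nodes, take $\Theta$ to be a union of $M$ disjoint open intervals. Give each interval the weight and the constant data of one node, and apply Corollary 1 again. ∎

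## References

[1] C. Walton, I. Kaminer, Q. Gong, A. H. Clark, and T. Tsatsanifos, "Defense against adversarial swarms with parameter uncertainty," arXiv:2108.04205, 2021.

[2] N. E. Leonard and E. Fiorelli, "Virtual leaders, artificial potentials and coordinated control of groups," in *Proc. IEEE Conf. Decision and Control*, 2001.

[3] D. Ko and E. Zuazua, "Asymptotic behavior and control of a 'guidance by repulsion' model," arXiv:1911.01133, 2019.

[4] L. Mertz, V. Nersesyan, and M. Rissel, "Controllability and exponential mixing in singular interacting particle systems," arXiv:2607.08435, 2026.

[5] R. A. Licitra, Z. I. Bell, and W. E. Dixon, "Single-agent indirect herding of multiple targets with uncertain dynamics," *IEEE Trans. Robotics*, vol. 35, 2019.

[6] K. Elamvazhuthi, S. Wilson, and S. Berman, "Confinement control of double integrators using partially periodic leader trajectories," in *Proc. American Control Conf.*, 2016.

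[7] A. Bressan, M. Mazzola, and K. T. Nguyen, "Approximation of sweeping processes and controllability for a set-valued evolution," *SIAM J. Control Optim.*, vol. 57, 2019.

[8] R. M. Colombo and N. Pogodaev, "Confinement strategies in a model for the interaction between individuals and a continuum," *SIAM J. Appl. Dyn. Syst.*, vol. 11, 2012.

[9] A. Lama and M. di Bernardo, "Shepherding control and herdability in complex multiagent systems," arXiv:2307.16797, 2023.

[10] A. H. Clark, L. Mudrik, C. Kawamura, N. C. Redder, J. P. Hespanha, and I. Kaminer, "Scaling and trade-offs in multi-agent autonomous systems," arXiv:2603.10743, 2026.

[11] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

[12] W. Paul, "Electromagnetic traps for charged and neutral particles," *Rev. Mod. Phys.*, vol. 62, 1990.

[13] B. Gustafsson and M. Sakai, "Properties of some balayage operators, with applications to quadrature domains and moving boundary problems," *Nonlinear Anal.*, vol. 22, 1994.

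[14] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations*, vol. 32, 2007.

[15] W. Magnus and S. Winkler, *Hill's Equation*. New York: Interscience, 1966.

[16] L. A. Caffarelli, "The obstacle problem revisited," *J. Fourier Anal. Appl.*, vol. 4, 1998.

[17] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.
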